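# A SHORT PROOF FOR THE LIN–ZHAO ALGORITHM FOR THE DIRECTED CHINESE POSTMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Scope and Purpose**—A postman who must cover every street of a one-way street system wants the cheapest round trip. In 1988, Lin and Zhao gave an algorithm for this problem that works on the street network itself. This paper offers a short and complete proof of their result, organized around one inequality.

**Abstract**—On a strongly connected network with $n$ nodes, $m$ arcs and nonnegative weights, the Lin–Zhao algorithm finds an optimal postman tour in $k\le m-n+1$ iterations. Its running time is $O(kn^2)$ if there are no parallel arcs. We prove this by observing that the algorithm's three rules for the length of an arc are one product $fR$, where $f$ is the flow on the arc and $R$ its current weight. The inequality $0\le fR\le R$ then justifies each shortest path computation, reproduces itself at each iteration, and certifies the final tour. The bound on $k$ holds because the selected arcs can be deleted without disconnecting the underlying undirected graph. The case of several postmen with a common depot follows as a corollary.

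## 1. INTRODUCTION

The Chinese Postman Problem (CPP), due to Kwan [9], asks for a cheapest closed walk that uses every arc of a network. For directed networks, Edmonds and Johnson [5] reduced it to a minimum cost flow problem, and Beltrami and Bodin [3] to a transportation problem. Lin and Zhao [10] instead build the solution one cycle at a time. Their proof uses the dual linear program, complementary slackness, accumulated node potentials, and a study of four transitions between classes of arcs. They state the bound of $m-n+1$ iterations and illustrate it on two networks, but their propositions give only the bound $m$.

The closest earlier method is Fulkerson's out-of-kilter algorithm [7], whose analysis also follows the arcs from one state to another. The shortest existing route to correctness that we know is to adapt the textbook analysis of successive shortest paths [2, Chapter 9]. That route has an optimality criterion, a lemma on changing the potentials and a lemma on changing the flow. Here it also needs a separate treatment of the arcs not yet covered, whose lengths are not their reduced costs. A route without potentials uses negative cycles and flow decomposition; Abdulaziz and Ammer [1] give a complete account of it.

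The simplification in this paper is to write the length of an arc as $fR$ and to maintain

$$0\le fR\le R.$$

Covered and uncovered arcs are then handled by the same line of algebra, and the changes of flow and weight are checked together. Optimality takes one more line. No duality theorem, flow decomposition, kilter numbers or accumulated potentials are needed.

Several ingredients are classical. Changing weights without changing the optimal solutions is the idea of the Hungarian method [8]. Changing them by shortest distances, and the use of the triangle inequality that goes with it, are due to Tomizawa [11] and Edmonds and Karp [6]. The iteration count applies the familiar fact that deleting an edge of a cycle preserves connectivity. The algorithm, its cost formula and the splitting of the depot belong to Lin and Zhao. We have not seen the product form, or this count, in earlier treatments of the algorithm.

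Section 2 gives the optimality condition, and Section 3 the algorithm and the theorem. Section 4 derives correctness from two propositions, which are proved in the appendix. Section 5 treats the running time and several postmen.

## 2. FORMULATION AND THE OPTIMALITY CONDITION

Let $N(V,A)$ be a strongly connected directed network with $n$ nodes, $m\ge1$ arcs and real weights $d(a)\ge0$. Loops and parallel arcs are allowed. We write $a=(i,j)$ when $a$ leads from $i$ to $j$. Arithmetic operations and comparisons have unit cost. Two standard results will be used.

* *Euler's theorem.* A connected directed multigraph in which each node has equal indegree and outdegree has a closed walk using each arc exactly once. The walk can be found in linear time (see [5]).
* *Dijkstra's algorithm* [4]. For nonnegative lengths, the distances and a tree of shortest paths from one node can be found in $O(n^2+m)$ time.

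A *circulation* is a function $g:A\to\{0,1,2,\dots\}$ whose inflow equals its outflow at each node. The traversal counts of a postman tour form a circulation $g\ge1$, and by Euler's theorem every such circulation comes from a tour. With all sums taken over $A$, the problem is therefore

$$\text{Min}\ \sum g(a)d(a)\quad\text{over circulations } g\ge 1. \tag{P}$$

Call weights $R$ *equivalent* to $d$ if $\sum g(a)R(a)=\sum g(a)d(a)$ for every circulation $g$. For any real function $h$ on $V$, adding $h(i)-h(j)$ to the weight of each arc $(i,j)$ preserves equivalence. Indeed, the coefficient of $h(i)$ in the added cost is the outflow minus the inflow at $i$, which is zero.

Our Optimality Condition is

$$0\le f(a)R(a)\le R(a),\qquad a\in A. \tag{OC}$$

Suppose it holds for a circulation $f\ge1$ and weights $R$ equivalent to $d$. Then every circulation $g\ge1$ satisfies

$$\sum f(a)d(a)=\sum f(a)R(a)\le\sum R(a)\le\sum g(a)R(a)=\sum g(a)d(a). \tag{1}$$

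Thus $f$ solves (P), and the choice $g=f$ shows that its cost is $\sum R(a)$.

## 3. ALGORITHM FOR THE DIRECTED CPP

**Step 1:** *Put $f=0$ and $R=d$.*

**Step 2:** *If $f\ge1$, stop. Otherwise select any arc $e=(t,s)$ with $f(e)=0$.*

**Step 3:** *Each arc $a=(i,j)$ offers a forward move from $i$ to $j$ of length $f(a)R(a)$. If $f(a)\ge2$, it also offers a backward move from $j$ to $i$ of length $0$. Using these moves, find the distance $\delta(i)$ from $s$ to each node $i$, and a shortest simple path $P$ from $s$ to $t$ (empty if $s=t$). Raise $f$ by $1$ on $e$ and on the arcs that $P$ uses forward. Lower $f$ by $1$ on the arcs that $P$ uses backward.*

**Step 4:** *Put $h(i)=\min\{\delta(i),\delta(t)\}$. Add $h(i)-h(j)$ to $R(a)$ for every arc $a=(i,j)$, and return to Step 2.*

In [10] the forward length is $0$, $R(a)$ or $0$ according as $f(a)=0$, $f(a)=1$ or $f(a)\ge2$. Under (OC) this equals $f(a)R(a)$, because

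$$\text{(OC) and } f(a)\ge2\quad\text{imply}\quad R(a)=0. \tag{2}$$

Proposition 1 below shows that (OC) always holds. By induction on the iterations, the two descriptions therefore have exactly the same runs.

As an example, take the arcs $(1,2),(2,3),(3,4),(4,1),(2,1),(1,3),(4,2)$ with weights $1,2,\dots,7$ in this order. Table 1 shows one run. The last path begins with a backward move on $(1,2)$. At the end, $\sum f(a)d(a)=\sum R(a)=31$.

*Table 1. Flows and weights after each iteration.*

| Iteration | $e$ | $P$ | $h$ | $f$ | $R$ |
|---|---|---|---|---|---|
| 1 | (1,2) | 2–3–4–1 | 0,0,0,0 | 1,1,1,1,0,0,0 | 1,2,3,4,5,6,7 |
| 2 | (2,1) | 1–2 | 0,1,0,1 | 2,1,1,1,1,0,0 | 0,3,2,5,6,6,7 |
| 3 | (4,2) | 2–1–3–4 | 0,0,0,2 | 1,1,2,1,1,1,1 | 0,3,0,7,6,6,9 |

The main result of [10] is the following.

**Theorem**

*Let $N$ be strongly connected with nonnegative weights. Whatever choices are made in Steps 2 and 3, the algorithm stops after $k\le m-n+1$ iterations. The final $f$ solves* (P), *and the final $R$ satisfies*

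$$\text{Total-Cost}=\sum R(a). \tag{3}$$

*An optimal tour is obtained in $O(k(n^2+m))$ time, which is $O(kn^2)$ if $N$ has no parallel arcs.*

## 4. FURTHER DISCUSSION OF THE ALGORITHM

The theorem rests on two propositions, both proved in the appendix.

**Proposition 1**

*Every iteration can be carried out. Whenever Step 2 is reached, $f$ is a circulation, $R$ is equivalent to $d$, and* (OC) *holds.*

**Proposition 2**

*After any number of iterations, the arcs selected in Step 2 are distinct, and deleting them leaves $N$ connected as an undirected graph.*

A connected graph on $n$ nodes has at least $n-1$ edges. After $k$ iterations, Proposition 2 thus gives $m-k\ge n-1$, so the algorithm stops with $k\le m-n+1$. At that point $f\ge1$. Proposition 1 and (1) now give the optimality of $f$ and formula (3).

## 5. COMPLEXITY ANALYSIS AND THE ALGORITHM EXTENSION

There are at most $2m$ moves, and their lengths are nonnegative by (OC). An iteration is therefore one run of Dijkstra's algorithm and $O(m)$ further operations. Each iteration raises $\sum f(a)$ by at most $n$, so the final tour has at most $kn$ arcs and is found from $f$ in $O(kn)$ time. The total is $O(k(n^2+m))$. Without parallel arcs, $m\le n^2$. This completes the proof of the theorem. ∎

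Now consider the problem called the $m$-CPP in [10]. We write $q\ge1$ for the number of postmen. The task is to find $q$ nonempty closed walks from a depot $v^*$ that together cover $A$ at least total cost.

Following [10], split $v^*$ into a node $v'$ that receives its incoming arcs and a node $v''$ that emits its outgoing arcs. Add $q$ parallel arcs $(v',v'')$ of weight $0$. The new network is strongly connected, with $n+1$ nodes and $m+q$ arcs.

Cutting a postman tour of this network at the added arcs gives at least $q$ nonempty closed walks from the depot, and these can be concatenated into exactly $q$. Conversely, $q$ such walks covering $A$, joined into one closed walk, pass through the depot at least $q$ times. These passages can be assigned to the added arcs so that each is used. Both constructions preserve cost. Hence the unchanged algorithm solves the problem in at most $(m+q)-(n+1)+1=m-n+q$ iterations.

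Lin and Zhao use a single added arc with required flow $q$. For this arc, flows below, equal to and above $q$ play the roles of $f=0$, $f=1$ and $f\ge2$. Their version is the special case of ours in which Step 3 takes an unused parallel copy in preference to a used one. This choice is allowed because an unused copy has length $0$. All copies have the same $R$, and none is repeated until all are used. The copies together therefore offer the same shortest moves as the single arc carrying their total flow. Storing only that total keeps the time per iteration at $O(n^2+m)$.

## 6. SUMMARY

For strongly connected networks with nonnegative weights, the correctness of the Lin–Zhao algorithm and its cost formula follow from the invariant $0\le fR\le R$. The bound of $m-n+1$ iterations follows by deleting the selected arcs in reverse order. Several postmen with a common depot are handled by applying the same theorem to a network with parallel arcs.

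## APPENDIX

*Proof of Proposition 1*

The assertions about $f$ and $R$ hold for $f=0$ and $R=d$. Assume them at the start of an iteration, and write $f'$ and $R'$ for the values at its end.

The lengths are nonnegative and $N$ is strongly connected, so $\delta$ is finite and $P$ exists. The only move offered by $e$ leaves $t$, so the simple path $P$ does not use it. Thus $P$ and $e$ form a cycle of the underlying undirected graph. Step 3 sends one unit around this cycle and lowers only flows that are at least $2$. Hence $f'$ is a circulation. By Section 2, $R'$ is equivalent to $d$.

It remains to check (OC). A move from $i$ to $j$ of length $w\ge0$ satisfies $\delta(j)\le\delta(i)+w$, and therefore

$$h(j)\le h(i)+w. \tag{4}$$

Equality holds for the moves of $P$, since $P$ is a shortest path and $h=\delta$ on its nodes. For every arc $a=(i,j)$, (OC) and (4) give

$$R'(a)=R(a)+h(i)-h(j)\ \ge\ f(a)R(a)+h(i)-h(j)\ \ge\ 0. \tag{5}$$

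If $f'(a)\le1$, this is all that (OC) requires. If $f'(a)\ge2$, both inequalities in (5) are equalities:

* The first is an equality because $f(a)\ge1$, so (OC) gives $f(a)R(a)=R(a)$.
* The second is an equality if $P$ uses $a$ forward. Otherwise $f(a)\ge f'(a)\ge2$. By (2), $a$ then offers moves of length $0$ in both directions, and (4) gives $h(i)=h(j)$.

So $R'(a)=0$, and (OC) holds again. ∎

*Proof of Proposition 2*

Let $e_1,\dots,e_k$ be the selected arcs, and let $C_r$ be the cycle formed by $e_r$ and the path of iteration $r$. After that iteration every arc of $C_r$ has positive flow, and a positive flow never returns to $0$. A selected arc has flow $0$ when it is selected, so $C_r$ contains none of $e_{r+1},\dots,e_k$. In particular, the selected arcs are distinct.

Delete them in the order $e_k,e_{k-1},\dots,e_1$. Just before $e_r$ is deleted, its cycle $C_r$ is still intact. Each deletion therefore preserves connectivity. ∎
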